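# Perfect Progress in Causal Discovery

Claude

*Autonomous unpublished manuscript*

### The Topology and the Price of Never Losing Ground in LiNGAM Models

**Abstract** A consistent method is $\alpha$-progressive if its chance of giving the true answer never falls by more than $\alpha$ as the sample grows. Existing guarantees require $\alpha>0$. We ask what happens at $\alpha=0$, which we call *perfect progress*, and characterize the questions that admit it. The criterion uses the weak topology together with a coarser one that records only supports. It implies that every statistically decidable question admits perfect progress, including the orientation of an edge in a linear non-Gaussian acyclic model (LiNGAM). We then determine the price. Making a decision procedure for a two-answer question $\alpha$-progressive multiplies its sample size $n$ by at most a constant times $\min\{\log(1/\alpha),\log\log n\}$. This factor cannot be improved for orientation in LiNGAMs with bounded coefficients and three or more variables. If the presence of the edge is also in question, perfect progress is impossible. The falls after sample size $n$ can then be held below $e^{-g(n)}$, for nondecreasing $g$, exactly when $\sum_n\sqrt{g(n)}\,n^{-3/2}<\infty$.

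**Keywords** Causal Discovery · Progressive Solvability · Monotone Learning · Decidability · Iterated Logarithm · Linear Models

## 1 Introduction: Varieties of Progress

Shimizu et al. [2006] showed that linearity and non-Gaussian noise identify a causal graph from observational data. Genin and Mayo-Wilson [2024] ask what can be guaranteed on the way to that graph. They show that the orientation of an edge known to exist is *decidable*: a consistent method can keep its chance of error small at every sample size. If the edge may be absent, the question is only *progressively solvable*: for each $\alpha>0$, some consistent method's chance of being right never falls by more than $\alpha$. They remark in passing that, for this second question, $\alpha$ cannot be zero.

Yet $\alpha=0$ is the guarantee one would want to give someone paying for a larger study. It says that, whatever the truth may be, the larger study is at least as likely to find it. Even the usual exact binomial test lacks this property [Chernick and Liu, 2002]. When can it be had, and at what cost?

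The weak topology, on which Genin and Mayo-Wilson base their analysis, cannot settle the matter alone. Let $Y=\theta X+e$, where $X$ is uniform on $[-1,1]$ and $0\le\theta\le1$, and ask whether $\theta=0$. If $e$ is also uniform on $[-1,1]$, we can deny the edge until we see some $|Y|>1$. That method never loses ground. If $e$ is Laplace, we shall see that every consistent method does. The two problems have the same weak topology.

We give three answers. First, Theorem 1 characterizes perfect progress by means of a second topology. Second, Theorem 2 determines how nearly it can be attained in problems like the Laplace example. Falls after sample size $n$ can be held below $\exp(-n/(\log n)^\gamma)$ if and only if $\gamma>2$. Third, Theorems 4 and 5 find the worst-case cost in sample size for decidable two-answer questions. Table 1 collects the consequences for causal discovery.

**Table 1** Progress in Unconfounded LiNGAMs

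| Question | Decidable | Perfect progress | Sharp bound |
|---|---|---|---|
| Orientation | ✓ | ✓ | cost factor $\log\log n$, for $p\ge3$ variables |
| Presence and orientation | ✗ | ✗ | threshold $\exp(-n/\log^2 n)$ for falls |
| The same, with known noise support $[-1,1]$ | ✗ | ✓ | |

The closest earlier result is the sufficient condition for progress with $\alpha>0$ in Genin [2018, Theorem 3.6.3]. Genin and Kelly [2017] and Boeken et al. [2026] characterize consistency and error control, but not monotonicity. In classification, Pestov [2022] constructs a consistent rule with monotone risk, and Bousquet et al. [2022] make every classifier monotone. From the latter we borrow the idea of handicapping a method and removing the handicap slowly. Their learners can score hypotheses on held-out labels. An answer to a causal question cannot be scored that way, and here monotonicity is sometimes impossible.

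Iterated logarithms are familiar from sequential testing [Farrell, 1964], but progress constrains only the distribution of the output at each sample size. For the sign of a Gaussian mean, the ordinary $z$-test is perfectly progressive at no cost. Our lower bound therefore needs a different argument.

Section 2 gives definitions. Sections 3 and 4 prove the characterization and the rate theorem, and Section 5 applies them to LiNGAMs. Sections 6 and 7 prove the upper and lower bounds on cost.

## 2 Varieties of Progress: Mathematical Definitions

We work in the setting of Genin and Mayo-Wilson [2024], identifying models with their observable laws. All laws are absolutely continuous on $\mathbb R^p$, and observations are independent and identically distributed. A **question** $\mathfrak Q$ is a countable family of disjoint nonempty sets of laws, called **answers**. Its union is $\mathcal W$. A **method** $\lambda$ is a sequence of measurable maps $\lambda_n:\mathbb R^{np}\to\mathfrak Q\cup\{?\}$, where $?$ is suspension of judgement. The preimage of each output must have Lebesgue-null boundary.

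For $P\in\mathcal W$, let $s_n(P)$ be the chance that $\lambda_n$ is the true answer. The method is **consistent** if $s_n(P)\to1$ throughout $\mathcal W$. It is an **$\epsilon$-decision procedure** if, in addition, its chance of giving a false answer is always at most $\epsilon$. A question is **decidable** if it has such a procedure for every $\epsilon>0$.

The **regress** of a method is
$$R(n)=\sup\{s_{n_1}(P)-s_{n_2}(P):P\in\mathcal W,\ n\le n_1\le n_2\}.$$
A consistent method is **$\alpha$-progressive** if $R(1)\le\alpha$, and **perfectly progressive** if $R(1)=0$. A question is **perfectly solvable** if it has a perfectly progressive method.

We use three elementary facts.

*Continuity.* The map $P\mapsto P^n(\lambda_n=\mathcal A)$ is weakly continuous on absolutely continuous laws, by the portmanteau theorem.

*Lotteries.* Among $m$ observations, the index of the one with the largest first coordinate is exactly uniform. So a method can use spare observations to run any finite lottery with rational probabilities. Sets with null boundary form an algebra, so rules built from finitely many such comparisons, box memberships and outputs of other methods satisfy the boundary requirement.

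*Estimates.* Enumerate the open boxes with rational vertices as $U_1,U_2,\dots$, and identify $P$ with $(P(U_j))_j\in[0,1]^{\mathbb N}$. The metric $d(x,y)=\sup_j|x_j-y_j|/j$ induces the weak topology on our laws [Billingsley, 1999, Theorem 2.2]. From $n$ observations, let $\hat P$ list the empirical frequencies of $U_1,\dots,U_n$, followed by zeros. Hoeffding's inequality gives, for $x\ge1$,
$$P^n\big(d(\hat P,P)>\sqrt{x/n}\big)\le\sum_{j\ge1}2e^{-2xj^2}\le e^{-x}.\tag{1}$$

## 3 Supports, Or the Topology of Perfect Progress

Write $\operatorname{cl}$ for weak closure within $\mathcal W$. The **frontier** of an answer is $\operatorname{fr}\mathcal A=\operatorname{cl}(\mathcal A)\setminus\mathcal A$.

For a finite, possibly empty, list $w$ of rational open boxes, let $[w]$ be the set of laws in $\mathcal W$ giving each listed box positive probability. These sets are a basis for the **support topology**, whose closure operator we write $\operatorname{cl}_s$. It is the pullback of the lower Vietoris topology on supports, and it is coarser than the weak topology.

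**Theorem 1** *A question is perfectly solvable iff*
$$\mathcal A\cap\operatorname{cl}_s(\operatorname{fr}\mathcal A)=\varnothing\quad\text{for every answer }\mathcal A.$$
*In that case the method can be chosen so that $s_{n+1}(P)>s_n(P)$ whenever $s_n(P)>0$.*

In words: whenever $\mathcal A$ is true, it must be possible to observe something that has probability zero everywhere on its frontier.

**Corollary 1** *The following are equivalent: (i) $\mathfrak Q$ is decidable; (ii) every answer is weakly open in $\mathcal W$; (iii) $\mathfrak Q$ has a perfectly progressive $\epsilon$-decision procedure for every $\epsilon>0$. If $\mathfrak Q$ is finite and all laws in $\mathcal W$ have the same support, these are also equivalent to perfect solvability.*

The equivalence of (i) and (ii) is essentially due to Genin and Kelly [2017].

To prove the theorem, we first need a rule that keeps its conjecture until the data tell against it. Such rules are familiar in formal learning theory [Genin and Kelly, 2019].

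Let $\rho_k>0$ be summable. At stage $k\ge1$ we compute an estimate $\hat P_k$, and call the stage **accurate** if $d(\hat P_k,P)\le\rho_k$. Put $t_k=\rho_k+2\sum_{l>k}\rho_l$. A set $S\subseteq\mathcal W$ is **near** at stage $k$ if $d(\hat P_k,S)\le t_k$; the empty set is never near. Since $\rho_k\le t_k\to0$ and $t_k-t_{k+1}=\rho_k+\rho_{k+1}$:

- (a) if $P\in\operatorname{cl}S$, then $S$ is near at every accurate stage;
- (b) if $P\notin\operatorname{cl}S$, then $S$ is near at only finitely many accurate stages;
- (c) if stages $k$ and $k+1$ are accurate and $S$ is not near at $k$, it is not near at $k+1$.

Suppose each answer $\mathcal B$ has a set $F_{\mathcal B}\supseteq\operatorname{fr}\mathcal B$ with $\mathcal B\cap\operatorname{cl}F_{\mathcal B}=\varnothing$. Call $\mathcal B$ **admissible** when $\mathcal B$ is near and $F_{\mathcal B}$ is not. Let $c_0={?}$. Let the conjecture $c_k$ be $c_{k-1}$ if that is admissible at stage $k$. Otherwise let it be the first admissible answer in a fixed enumeration, or $?$ if there is none.

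**Lemma 1** *Let $\mathcal A$ be the true answer. If $c_k=\mathcal A$ and stages $k,k+1$ are accurate, then $c_{k+1}=\mathcal A$. If all but finitely many stages are accurate, then $c_k=\mathcal A$ eventually.*

*Proof* The first claim follows from (a) and (c). For the second, (a) and (b) show that $\mathcal A$ is eventually always admissible. A false $\mathcal B$ is eventually never admissible, because either $P\notin\operatorname{cl}\mathcal B$ or $P\in F_{\mathcal B}$. So from some stage on, $\mathcal A$ is the first admissible answer. A false conjecture held at that stage is later dropped, and $\mathcal A$ replaces it permanently. ∎

*Proof (Theorem 1)* Suppose $\lambda$ is perfectly progressive, and put $a_n(P)=P^n(\lambda_n=\mathcal A)$. By continuity, $a_n$ is nondecreasing in $n$ on $\operatorname{cl}\mathcal A$. On $\operatorname{fr}\mathcal A$ it tends to zero, so there it vanishes for all $n$.

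Given $P\in\mathcal A$, choose $n$ with $a_n(P)>0$. The region $\{\lambda_n=\mathcal A\}$ has null boundary, so it contains a product of rational open boxes of positive $P^n$-probability. Let $w$ list these boxes. Then $P\in[w]$, and $a_n>0$ throughout $[w]$. Hence $[w]$ misses $\operatorname{fr}\mathcal A$, as required.

For the converse, an additive bound on regress will not do, since the chance of success may itself be tiny. We arrange that each loss is a small *fraction* of that chance.

The hypothesis lets us take $F_{\mathcal B}=\operatorname{fr}\mathcal B$ in Lemma 1. Fix a rational $\beta\in(0,1/12]$ and put $\pi_k=\beta2^{-k}$. Take $\rho_k=2^{-k}$, and use enough observations that stage $k$ is inaccurate with probability at most $\pi_k^2$.

List the pairs $(\mathcal B_j,w_j)$ with $[w_j]\cap\operatorname{fr}\mathcal B_j=\varnothing$, repeating each infinitely often. **Trial** $j$ draws one fresh observation for each box in $w_j$, and succeeds if each lands in its box. An answer $\mathcal B$ is **licensed** at stage $k$ if some trial $j\le k$ with $\mathcal B_j=\mathcal B$ has succeeded. Almost surely, the true answer $\mathcal A$ is eventually licensed, and no answer with $P$ on its frontier ever is.

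Independently of the trials and estimates, draw a **ticket** $J$ with $\Pr(J=j)=\pi_j$ and $\Pr(J=\infty)=1-\beta$. The ticket is **live** at stage $k$ if $J\le k$, trial $J$ succeeded, and $\mathcal B_J$ is near. Define
$$y_k=\begin{cases}\mathcal B_J&\text{if the ticket is live,}\\ c_k&\text{if it is not live and }c_k\text{ is licensed,}\\ ?&\text{otherwise.}\end{cases}$$
By Borel–Cantelli, almost surely only finitely many stages are inaccurate. A licensed false answer does not have $P$ in its closure, so a ticket for it is eventually not live. By Lemma 1, almost surely $y_k=\mathcal A$ eventually.

Condition on the outcomes of all trials, and let $v_k$ be the conditional chance that $y_k=\mathcal A$. We claim that
$$v_{k+1}\ge(1-5\pi_k)v_k.\tag{2}$$
If $\mathcal A$ is not licensed at stage $k$, then $v_k=0$. Otherwise let $j\le k$ be a successful trial for $\mathcal A$. The events $J=j$ and $J=\infty$ give, respectively,
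$$v_k\ge\pi_k/2,\qquad v_k\ge\Pr(c_k=\mathcal A)/2.$$

Now suppose that $y_k=\mathcal A$, that stages $k,k+1$ are accurate, and that $J\ne k+1$. If the ticket is live at $k$, it names $\mathcal A$ and stays live by (a). If not, it is not live at $k+1$ by (c), and $c_{k+1}=c_k=\mathcal A$. Either way $y_{k+1}=\mathcal A$. Therefore
$$v_k-v_{k+1}\le2\pi_k^2+\pi_{k+1}\Pr(c_k=\mathcal A)\le4\pi_kv_k+\pi_kv_k.$$
This proves (2), which survives averaging over the trials.

Let stage $k$ announce $y_k$ with probability $1-12\pi_k$, and otherwise suspend judgement. Let $f_k$ be its chance of success. Since
$$(1-12\pi_{k+1})(1-5\pi_k)>1-12\pi_k,$$
we have $f_{k+1}\ge f_k$, strictly unless both vanish. Also $f_k\to1$.

Stage $k$ depends on $J$ only through $\min(J,k+1)$. It can therefore be run on a fixed number $n_k$ of observations, which we take strictly increasing. Let stage 0 always suspend judgement, and use it when $n\le n_1$. When $n_{k+1}<n\le n_{k+2}$, use the $m=n-n_{k+1}$ spare observations to run stage $k$ with probability $1/m$ and stage $k+1$ otherwise. The chance of success is $f_{k+1}-(f_{k+1}-f_k)/m$, which has all the stated properties. ∎

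*Proof (Corollary 1)* Assume (i), and take a $\frac14$-decision procedure. Every $P\in\mathcal A$ lies in one of the open sets $\{a_n>1/2\}$, and these are contained in $\mathcal A$. This gives (ii).

Under (ii) all answers are also closed, so all frontiers are empty. Run the preceding construction with $F_{\mathcal B}=\mathcal W\setminus\mathcal B$. By (a), no false answer is admissible at an accurate stage. An error thus requires $J<\infty$ or an inaccurate stage, and has chance at most $2\beta$. This gives (iii), which implies (i).

If all supports agree, the support topology is trivial, and the condition of Theorem 1 says that every answer is closed. For finite $\mathfrak Q$, that is (ii). ∎

## 4 Imperfect Progress: The Rate of Regress

When regress cannot be eliminated, one might expect it to decay at any subexponential rate, as the size of a consistent test can. The true limit is stricter.

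**Theorem 2** *Let $g:\mathbb N\to[0,\infty)$ be nondecreasing, and consider the condition*
$$\sum_{n\ge1}\frac{\sqrt{g(n)}}{n^{3/2}}<\infty.\tag{3}$$

1. *If (3) holds and $\mathcal A\cap\operatorname{cl}(\operatorname{fr}\mathcal A)=\varnothing$ for every answer, some consistent method has $R(n)\le e^{-g(n)}$ for all $n$.*
2. *Suppose $\mathcal W$ contains mutually absolutely continuous laws $P_\theta$, $0\le\theta\le1$, with $|\log(dP_\theta/dP_{\theta'})|\le L|\theta-\theta'|$. Suppose some answer $\mathcal A$ contains $P_\theta$ exactly when $\theta>0$. If a consistent method has $R(n)\le e^{-g(n)}$ for all large $n$, then (3) holds.*

Part 1 covers every question satisfying Genin's condition, namely that the answers can be enumerated with $\mathcal A_j\cap\operatorname{cl}\mathcal A_i=\varnothing$ for $i<j$. For then $\operatorname{fr}\mathcal A_j\subseteq\bigcup_{i<j}\mathcal A_i$.

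The idea of part 2 is that a chance of saying $\mathcal A$ that clearly exceeds the regress can never be lost. It also forces a chance of saying $\mathcal A$ at neighboring parameters. These commitments spread toward $\theta=0$, and (3) is the condition that they travel a finite distance.

**Lemma 2** *For the laws of part 2 and any event $E$ of positive probability, $u(\theta)=\sqrt{-\log P_\theta^n(E)}$ has Lipschitz constant at most $L\sqrt{2n}$.*

*Proof* Write $u=u(\theta)$, $u'=u(\theta')$ and $z=L|\theta-\theta'|\sqrt{n/2}>0$. The log-likelihood ratio has nonpositive mean under $P_{\theta'}$. By Hoeffding's lemma, the $q$-th moment of $dP_\theta^n/dP_{\theta'}^n$ under $P_{\theta'}^n$ is at most $e^{q^2z^2}$. Hölder's inequality gives
$$u^2\ge(1-1/q)u'^2-qz^2\qquad(q>1).$$
If $u'>2z$, take $q=u'/z$ to get $u^2\ge u'(u'-2z)\ge(u'-2z)^2$. So $u'\le u+2z$ in all cases. ∎

*Proof (Theorem 2)* (1) Compute $\hat P_k$ from the first $2^k$ observations. Put $x_k=g(2^{k+1})+k$ and $\rho_k=\sqrt{x_k/2^k}$. Grouping (3) into dyadic blocks shows that $\sum_k\rho_k<\infty$. Take $F_{\mathcal B}=\operatorname{fr}\mathcal B$, and output $c_k$ when $2^k\le n<2^{k+1}$. By inequality (1) and Lemma 1, the method is consistent, and any fall from such an $n$ is at most $\sum_{l\ge k}e^{-x_l}\le e^{-g(n)}$. For $k=0$ no fall is possible.

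(2) Suppose (3) fails. Then $g$ is unbounded; let $m_j$ be the least $n$ with $g(n)\ge4^j$. We have
$$\sqrt{g(n)}\le2+\sum_{j\ge1:\,m_j\le n}2^{j+1},\qquad\sum_{n\ge m}n^{-3/2}\le3m^{-1/2}.$$
Hence $\sum_j2^j/\sqrt{m_j}=\infty$.

Put $a_n(\theta)=P_\theta^n(\lambda_n=\mathcal A)$ and $b_j=\exp(-4^{j-1})$. For large $j$ and $n\ge m_j$,
$$a_n(\theta)\ge a_{m_j}(\theta)-b_j^4.$$
This holds for $\theta>0$ by the bound on regress, and for $\theta=0$ by continuity.

Say that $\theta$ is *reached at $j$* if $a_{m_j}(\theta)\ge b_j$. In that case $a_n(\theta)\ge b_j-b_j^4\ge b_j^2$ for all $n\ge m_j$. Apply Lemma 2 at $n=m_{j+1}$, where $u(\theta)\le2^j/\sqrt2$. Every $\theta'\in[0,1]$ with
$$|\theta'-\theta|\le\frac{2^j}{5L\sqrt{m_{j+1}}}$$
has $u(\theta')\le2^j$, and so is reached at $j+1$.

By consistency, $1$ is reached at every large $j$. The permitted steps have divergent sum, so $0$ is reached at some large $j$. Then $a_n(0)\ge b_j^2$ for all $n\ge m_j$, contradicting consistency. ∎

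## 5 LiNGAM: Orientation and Presence

A **LiNGAM** on $p\ge2$ observed variables is a system $\mathbf X=A\mathbf X+\mathbf e$. The nonzero entries of $A$ form an acyclic graph, and the noise terms are independent, absolutely continuous and non-Gaussian. Let $\mathcal L_p^c$ be the set of their laws with all $|A_{ij}|\le c$, where $1\le c\le\infty$.

Fix two variables $X,Y$. The **orientation question** has answers $X\to Y$ and $Y\to X$. The **presence question** adds the answer that there is no edge between them. The **graph question** has one answer for each acyclic graph.

**Theorem 3** *In $\mathcal L_p^c$:*

1. *The orientation question has a perfectly progressive $\epsilon$-decision procedure for every $\epsilon>0$.*
2. *The presence and graph questions are not perfectly solvable. For nondecreasing $g\ge0$, they have consistent methods with $R(n)\le e^{-g(n)}$ iff (3) holds.*
3. *If every noise term is known to have support $[-1,1]$, the presence and graph questions are perfectly solvable, though not decidable.*

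We need one lemma. For bounded coefficients, its first claim follows from Theorem 8 of Genin and Mayo-Wilson [2024].

**Lemma 3** *The matrix $A$ is a weakly continuous function of the law. When all noise terms have support $[-1,1]$, it is also continuous in the support topology.*

*Proof* Both topologies are second countable, so sequences suffice. Let $P_n\to P$, with $H_n=I-A_n$ and $H=I-A$. We show that every subsequence has a further subsequence along which $D_nH_n\to GH$. Here the $D_n$ are diagonal, and $G$ has exactly one nonzero entry in each row and column.

This is enough. If $\sigma$ is the permutation underlying $G$, then all entries $(i,\sigma(i))$ of $GH$ are nonzero, and so eventually are those of $H_n$. Acyclicity forces $\sigma$ to be the identity. Comparing diagonals gives $D_n\to G$, whence $H_n\to H$.

For weak convergence, let $D_n$ normalize the rows of $H_n$, and pass to a limit $GH$. Independence survives weak limits, so $G\mathbf e$ has independent components. The Darmois–Skitovich theorem says that a summand with nonzero coefficients in two independent linear forms of independent variables is Gaussian [Kagan et al., 1973]. Thus each column of $G$ has at most one nonzero entry. No row vanishes, so $G$ has the required form.

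For the support topology, note that $P$ has support $H^{-1}[-1,1]^p$. Put $G_n=H_nH^{-1}$. Each vertex of the cube is a limit of points $u_n$ with $\|G_nu_n\|_\infty\le1$. The $\ell^\infty$ operator norm is attained at a vertex, so $\|G_n\|\le1+o(1)\|G_n\|$. Hence a subsequence converges to some $G$ whose rows have $\ell^1$ norm at most one. Since $\det G=1$, Hadamard's inequality forces every row to have $\ell^2$ norm one, and therefore a single nonzero entry. Take $D_n=I$. ∎

*Proof (Theorem 3)* By Lemma 3, both orientations are open. Corollary 1 gives part 1.

An answer to either of the other questions requires certain coefficients to be zero and certain others to be nonzero. On its frontier, one of the latter vanishes. By Lemma 3, that condition is weakly closed, and under the hypothesis of part 3 it is closed in the support topology. So Theorem 2(1) applies in part 2, and Theorem 1 applies in part 3. The questions in part 3 are undecidable because "no edge" and "empty graph" are not open.

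For the rest of part 2, use the Laplace example of the introduction, with any other variables independent and uniform. It satisfies the hypothesis of Theorem 2(2) with $L=1$. A perfectly progressive method would achieve $g(n)=n$, which violates (3). ∎

## 6 The Price of Progress: An Upper Bound

Let $N_\lambda(P)$ be the least sample size from which the chance of success of $\lambda$ stays at least $3/4$. For $n\ge16$, put
$$\ell_\alpha(n)=\min\{\log(1/\alpha),\log\log n\},$$
where $\log(1/0)=\infty$.

**Theorem 4** *Let $\lambda$ be a $\frac14$-decision procedure for a two-answer question, and let $0\le\alpha\le1/8$. There is an $\alpha$-progressive $\frac14$-decision procedure $\mu$ such that, for all $P\in\mathcal W$ and $n\ge16$,*
$$N_\lambda(P)\le n\quad\Longrightarrow\quad N_\mu(P)\le Cn\,\ell_\alpha(n).$$
*The constant $C$ is absolute.*

*Proof* For $k\ge1$ and $r\ge0$, put
$$\delta_k=\max\Big\{\frac\alpha2,\frac1{32(k+8)^2}\Big\},\qquad\rho_r=\frac1{16(r+1)(r+2)},\qquad t_r=\frac12+\frac1{8(r+1)}.$$
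Note that $\delta_k\le1/16$ and $t_r-t_{r+1}=2\rho_r$.

At stage $k$, for each $0\le l\le k$ and $r=k-l$, run $\lambda_{2^l}$ on $\lceil\rho_r^{-2}(r+\log(8/\delta_k))\rceil$ disjoint blocks. Call the stage accurate if, for every $l$, the frequency of each answer is within $\rho_{k-l}$ of its expectation. By Hoeffding's inequality, this fails with probability at most $\delta_k$. Since $\sum_r2^{-r}(r+2)^5<\infty$, the stage uses $O(2^k\log(1/\delta_k))$ observations.

Find the least $l$, if any, at which some answer has frequency above $t_{k-l}$, and *select* that answer. At accurate stages:

- the false answer is never selected;
- the true answer is selected if $2^k\ge N_\lambda(P)$;
- if the true answer is selected, it is selected at every later accurate stage, since the threshold falls by at least the sum of the two estimation errors.

Moreover, the true answer is selected with probability tending to one. This follows from the law of large numbers at the finitely many levels $l\le\lceil\log_2N_\lambda(P)\rceil$.

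If nothing is selected, guess each answer with probability $1/8$, and otherwise suspend judgement. Let $v_k$ be the resulting chance of success. Then $v_k\ge1/8-\delta_k\ge1/16$. Coupling two stages to use the same guess gives
$$v_{k'}\ge v_k-2\delta_k\qquad(k'>k).$$
Finally, announce the result with probability $q_k=1-1/(k+8)$, and otherwise suspend judgement.

While $\delta_k>\alpha/2$, we have
$$v_{k+1}\ge(1-32\delta_k)v_k=(q_k/q_{k+1})v_k,$$
so $q_kv_k$ does not fall. Once $\delta_k=\alpha/2$, it never falls by more than $\alpha$. The chance of error is at most $1/8+\delta_k<1/4$. When $2^k\ge N_\lambda(P)$, the chance of success is at least $\frac89\cdot\frac{15}{16}>\frac34$.

The lotteries need $k+16$ further observations. Let $\mu$ run the latest stage that the sample allows, suspending judgement if there is none. Taking $k=\lceil\log_2n\rceil$ gives the bound. ∎

## 7 LiNGAM, Or: The Price Must Be Paid

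**Theorem 5** *Let $p\ge3$ and $1\le c<\infty$. There are constants $\alpha_0,\kappa>0$ and a $\frac14$-decision procedure $\lambda$ for orientation in $\mathcal L_p^c$ with the following property. Let $0\le\alpha\le\alpha_0$, and let $\mu$ be any $\alpha$-progressive $\frac14$-decision procedure for the same question. Then, for arbitrarily large $n$, some $P\in\mathcal W$ satisfies*
$$N_\lambda(P)\le n\qquad\text{and}\qquad N_\mu(P)\ge\kappa n\,\ell_\alpha(n).$$

We construct laws $Q_\theta$ with one parameter for each scale of sample size. Mixtures of $X\to Y$ models imitate all of them. Mixtures of models without that edge imitate those with small parameters. Any method that reacts quickly to a large parameter must also react a little to small ones. A progressive method cannot take these reactions back, and they accumulate until its error bound fails.

As in Shah and Peters [2020], the imitation hides dependence in the fine structure of a third variable $Z$. Here it must be done with linear equations.

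### 7.1 The Models

Let $K\ge16$ be a power of two. In sums and products, $k$ ranges over $K\le k<2K$. Define four densities of period one:
$$\phi(w)=1+2\sum_k2^{-k}\cos(2\pi3^kw),\qquad\psi(w)=\prod_k\big(1+\cos(2\pi3^kw)\big),$$
$$h_\theta^1(w)=1+2\sum_k\theta_k2^{-k}\cos(2\pi3^kw),\qquad h_\theta^0(w)=\prod_k\big(1+2\theta_k\cos(2\pi3^kw)\big).$$
We use $h_\theta^1$ for $\theta\in[0,24]^K$, and $h_\theta^0$ only for $\theta\in[0,\frac12]^K$.

The two products are Riesz products. By uniqueness of balanced ternary expansions, the four functions have mean one, and their Fourier coefficients at $\pm3^k$ are $2^{-k}$, $\frac12$, $\theta_k2^{-k}$ and $\theta_k$, respectively. So, convolving on the circle,
$$h_\theta^1*\psi=h_\theta^0*\phi*\psi=u_\theta,\qquad u_\theta(w)=1+\sum_k\theta_k2^{-k}\cos(2\pi3^kw).\tag{4}$$

Put $\eta=1/\lceil6pc\,9^K\rceil$. Lemma 4 will choose integers $T<L$ and $M,M'$. Put $\Lambda=L/\eta$. For $r,s\in\{1,\dots,T\}$ and $\sigma\in\{0,1\}$, let $P_{\theta,r,s}^\sigma$ be the law of
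$$X=\frac rLZ+e_X,\qquad Y=\tau V,\qquad V=\sigma X+\frac s\eta Z+e_V.$$
The independent inputs are as follows.

- The term $e_X$ has density $\phi/M$ on $[0,M]$, and $e_V$ has density $\psi/M'$ on $[0,M']$.
- With probability $\frac12$, $Z$ is **small**: $Z=\eta W$, with $W$ uniform on $[0,1]$.
- Otherwise $Z$ is **large**: $Z=L(1+W)$. Now $W\in[0,1]$ has density $h_\theta^1(s\Lambda w)$ if $\sigma=1$, and $h_\theta^0((s\Lambda-r)w)$ if $\sigma=0$. Both integrate to one, since the multipliers are nonzero integers.
- The other $p-3$ variables are uniform on $[0,\eta]$.

Choose $\tau>0$ last, so small that $|Y|\le\eta$ and all coefficients are at most one, uniformly in $\theta,r,s,\sigma$. The noise terms are bounded, so these laws lie in $\mathcal L_p^c$. They have $X\to Y$ if $\sigma=1$, and no edge between $X$ and $Y$ if $\sigma=0$.

Let $\nu$ be the product law in which $Z$ is an equal mixture of the uniform laws on $[0,\eta]$ and $[L,2L]$. Under $\nu$, the variables $X$ and $V$ are uniform on $[0,M]$ and $[0,M']$, and the rest are as above. Let $Q_\theta$ have $\nu$-density
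$$q_\theta=\begin{cases}\phi(X)&\text{if }Z\text{ is small,}\\u_\theta(V-X)&\text{if }Z\text{ is large.}\end{cases}$$

**Lemma 4** *The integers $T,L,M,M'$ can be chosen, independently of $\theta$ and $\sigma$, so that for all $n\le K16^K$ the total variation distance between $Q_\theta^n$ and $T^{-2}\sum_{r,s}(P_{\theta,r,s}^\sigma)^n$ is at most $1/K$.*

*Proof* Define
$$\Psi(w_1,w_2)=\begin{cases}\phi(X)\,\psi(V-\sigma X-w_2)&\text{if }Z\text{ is small,}\\h_\theta^\sigma\big(w_2-(1-\sigma)w_1\big)\,\phi(X-w_1)\,\psi(V-\sigma X-w_2)&\text{if }Z\text{ is large.}\end{cases}$$
Let $b=1$ when $Z$ is small and $b=\Lambda$ when it is large. Then $\Psi(rW,sbW)$ is a probability density with respect to $\nu$.

This law differs from $P_{\theta,r,s}^\sigma$ in two ways. The intervals confining $X$ and $V$ are not shifted by their parents. And the shift $rZ/L\le T/L$ inside $\phi$ is omitted when $Z$ is small. Since $\phi$ and $\psi$ are bounded and Lipschitz, the total variation distance is at most
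$$C_K\Big(\frac TL+\frac TM+\frac{M+T\Lambda}{M'}\Big).$$
Given $T$, we can make this arbitrarily small by choosing $L,M,M'$ in turn. So it suffices to treat the modified densities.

The function $\Psi$ is a trigonometric polynomial in $(w_1,w_2)$. By (4), its constant term is $q_\theta$. The sup norms of its coefficients have sum at most some $B_K\ge1$ depending only on $K$.

Expand the product of $n$ copies and average over $r,s$. The constant terms give the density of $Q_\theta^n$. Every other term carries a factor
$$\Big(\frac1T\sum_re^{2\pi ir\xi}\Big)\Big(\frac1T\sum_se^{2\pi is\xi'}\Big),\qquad\xi=\sum_{j\le n}l_jW_j,\quad\xi'=\sum_{j\le n}l_j'b_jW_j,$$
with integer vectors $(l,l')\ne0$. Under $\nu^n$, the $W_j$ are independent and uniform given the $b_j$. So one of $\xi,\xi'$ is uniform modulo one, and by orthogonality the factor has $L^1$ norm at most $T^{-1/2}$. The total error is at most $B_K^nT^{-1/2}$, which is as small as we like for large $T$. ∎

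Fix these choices for every $K$. Each $k\ge16$ belongs to exactly one range $[K,2K)$, and so determines $\eta$ and $\tau$.

### 7.2 A Fast Decision Procedure

**Lemma 5** *There are a $\frac14$-decision procedure $\lambda$ for orientation in $\mathcal L_p^c$ and a constant $C_p$ such that $N_\lambda(P_{\theta,r,s}^1)\le C_p4^k$ whenever $\theta_k=24$.*

*Proof* Put $\chi(x)=\exp(2\pi i3^kx)$. For a set $I$ of variables other than $X$, let $E_I$ be the event that they all lie in $[-\eta,\eta]$. Let $E_*$ be this event for all variables other than $X$. Define
$$\Delta_k(P)=P(E_*)\,\big|\mathbb E\,\chi(X-Y/\tau)\big|-2\max_I\big|\mathbb E[\chi(X)\mathbf 1_{E_I}]\big|.$$

Consider any model in $\mathcal L_p^c$ with $Y\to X$. Let $I$ be the set of nondescendants of $X$, and put $z=|\mathbb E\,\chi(e_X)|$. The set $I$ contains $Y$ and the parents of $X$, and is independent of $e_X$. Hence $|\mathbb E\,\chi(X-Y/\tau)|\le z$. On $E_I$, the phase of $\chi(X-e_X)$ is at most $\pi/3$ in absolute value, by the choice of $\eta$. Hence
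$$\big|\mathbb E[\chi(X)\mathbf 1_{E_I}]\big|\ge zP(E_I)/2\ge zP(E_*)/2.$$
So $\Delta_k\le0$ for every $k$.

Under $P_{\theta,r,s}^1$, on the other hand, $P(E_*)=\frac12$ and $X-Y/\tau=-sZ/\eta-e_V$. Therefore $|\mathbb E\,\chi(X-Y/\tau)|=\theta_k2^{-k}/4$. Each $E_I$ almost surely depends only on $Z$, so the maximum in $\Delta_k$ is at most $|\mathbb E\,\chi(e_X)|=2^{-k}$. If $\theta_k=24$, then $\Delta_k\ge2^{-k}$.

The empirical version $\hat\Delta_k$ has root mean square error at most $2^{p+1}/\sqrt n$. Put $C_p=120\cdot4^{p+1}$. By Chebyshev's inequality and a geometric sum, with probability at least $9/10$,
$$|\hat\Delta_k-\Delta_k|<2^{-k}/3\quad\text{for all }k\ge16\text{ with }C_p4^k\le n.$$
Say that the test *fires* if, for some such $k$, $\hat\Delta_k$ exceeds a threshold chosen in $(2^{-k}/3,\,2\cdot2^{-k}/3)$. The statistic is continuous off finitely many hyperplanes. Thus all but countably many thresholds give a null boundary, and we choose one of these.

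Let $\lambda$ follow a $\frac1{10}$-decision procedure from Theorem 3, except that it says $X\to Y$ when that procedure suspends judgement and the test fires. Then $\lambda$ is consistent and errs with chance at most $2/10$. In the stated models, it succeeds with chance at least $8/10$ for all $n\ge C_p4^k$. ∎

### 7.3 No Progressive Procedure Keeps Up

We use one case of the two-constants theorem [Ransford, 1995, Section 4.3]. There is an absolute $\omega\in(0,1)$ such that every polynomial $G$ satisfies
$$|G(24)|\le\Big(\max_{0\le t\le1/2}|G(t)|\Big)^\omega\Big(\max_{|t|\le48}|G(t)|\Big)^{1-\omega}.\tag{5}$$
Here $\omega$ is the harmonic measure of the slit, seen from $24$, in the complex disc $|t|<48$ slit along $[0,\frac12]$.

*Proof (Theorem 5)* Fix a large $K$ and an integer $1\le D\le K$. Suppose that, for every $k\in[K,2K)$,
$$N_\mu(P_{\theta,r,s}^1)\le D4^k\quad\text{whenever }\theta_k=24.\tag{6}$$
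Let $a_n(\theta)$ be the $Q_\theta^n$-probability that $\mu_n$ says $X\to Y$. For sample sizes up to $K16^K$, Lemma 4 gives:

- (i) $a_{n'}(\theta)\ge a_n(\theta)-\alpha-2/K$ for $n\le n'$;
- (ii) $a_n(\theta)\le\frac14+1/K$ for $\theta\in[0,\frac12]^K$;
- (iii) $a_{D4^k}(\theta)\ge\frac34-1/K$ if $\theta_k=24$.

For (ii), note that $P_{\theta,r,s}^0$ is a weak limit of models with a weak edge $Y\to X$. The error bound passes to it by continuity.

Fix $\theta\in[0,\frac12]^K$ and $k$. Let $F(t)$ be $a_{D4^k}$ evaluated at $\theta$ with its $k$-th coordinate replaced by $t$. This is a polynomial in $t$, and $F(24)-F(0)\ge1/4$ by (ii) and (iii).

For complex $|t|\le48$, the corresponding density $q$ is real and nonnegative where $Z$ is small. Where $Z$ is large, $\operatorname{Re}q\ge\frac12$ and $|\operatorname{Im}q|\le48\cdot2^{-k}$. Thus $|q|\le\operatorname{Re}q+48^24^{-k}$, and
$$|F(t)|\le(1+48^24^{-k})^{D4^k}\le e^{48^2D}.$$
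Applying (5) to $F-F(0)$, we obtain an absolute $C_1\ge1$ such that
$$\max_{[0,1/2]}F-\min_{[0,1/2]}F\ge\gamma:=e^{-C_1D}.\tag{7}$$

Now take
$$D=\Big\lfloor\frac{\min\{\log(1/\alpha),\log K\}}{2C_1}\Big\rfloor.$$
For small $\alpha_0$ and large $K$, we have $1\le D\le K$ and $\gamma\ge\max\{\sqrt\alpha,K^{-1/2}\}$. Consequently $\alpha+2/K\le\gamma/4$. Choose an absolute integer $C_2$ such that $m=C_2D$ satisfies $\sqrt D\,2^{-m}\le\gamma/4$.

Let $k_j=K+jm$. Starting from $\theta=0$, we set the coordinates $k_1,k_2,\dots$ in turn. Let $v_j$ be the value of $a_{D4^{k_j}}(\theta)$ after step $j$, so that $v_0\ge0$.

At step $j$, move coordinate $k_j$ from zero to any $t\in[0,\frac12]$. The $\chi^2$ divergence between the old and new laws is at most $4^{-k_j}$. By Pinsker's inequality, the move changes $a_{D4^{k_{j-1}}}$ by at most $\sqrt D\,2^{-m}\le\gamma/4$. By (i), the polynomial $F$ for coordinate $k_j$ is therefore at least $v_{j-1}-\gamma/2$ throughout $[0,\frac12]$. By (7), we can choose $t$ so that
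$$v_j\ge v_{j-1}+\gamma/2.$$

There is room for $\lfloor(K-1)/m\rfloor$ steps. Their total gain is at least a constant times $\sqrt K/\log K$, which exceeds one for large $K$. But the $v_j$ are probabilities, so (6) is false.

Hence, for some $k\in[K,2K)$, there is a model $P$ with $\theta_k=24$ and $N_\mu(P)>D4^k$. Put $n=C_p4^k$. Lemma 5 gives $N_\lambda(P)\le n$. For large $K$ we have $\log\log n\le2\log K$, and so $D\ge\ell_\alpha(n)/(8C_1)$. The theorem follows with $\kappa=1/(8C_1C_p)$. ∎

## 8 Conclusion

Allowing the chance of success to fall by an arbitrarily small amount is different from forbidding it to fall. The stricter guarantee depends on supports as well as on the weak topology. For LiNGAM orientation it is available, at a worst-case cost of an iterated logarithm. For the presence of an edge it is unavailable without further assumptions, and the series (3) says exactly how closely it can be approached.

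Our constructions establish what is achievable; they are not practical algorithms. Theorem 5 uses a third variable and a bound on coefficients, and we do not know whether the iterated logarithm is needed without them. Our methods also use the order of the observations to run lotteries. We do not know whether a deterministic method that ignores that order can orient an edge with perfect progress.
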